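# A short proof of the recovery rate for Hölder smooth functions from noisy modulo samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some sensors report a signal only modulo a fixed period. Fanuel and Tyagi showed that a function of Hölder smoothness $\beta$ can still be estimated, up to an integer, from $n$ noisy modulo 1 samples with uniform error $O((\log n/n)^{\beta/(2\beta+1)})$. We give a short proof of their theorem, with the same estimator, hypotheses and failure probability. One inequality, which expresses that least squares fitting is an orthogonal projection, controls both the bias and the noise. A truncated power series replaces the regularity analysis of the circle-valued signal. Apart from calculus and linear algebra, the only result used without proof is Hoeffding's inequality.

## I. Introduction

Signals are observed modulo a period in phase unwrapping [3] and in sampling with self-reset converters [4]. A common way to denoise such data is to place them on the unit circle and smooth them there [5]. Fanuel and Tyagi obtained uniform error rates for this approach, first for Lipschitz functions [2] and then for all Hölder classes [1]. Related estimators appear in regression with circular responses, where asymptotic biases and variances [6], [7] and pointwise rates [8] are known. This note gives a simpler, self-contained proof of the results of [1].

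## II. Problem setup

Let $n\ge2$ and $x_i=i/n$. An unknown function $f:[0,1]\to\mathbb R$ is observed through

$$y_i=(f(x_i)+\eta_i)\bmod 1,\qquad i=1,\dots,n,$$

where the $\eta_i\sim\mathcal N(0,\sigma^2)$ are independent.

**Definition 1.** Let $l\in\mathbb N_0$, $\alpha\in(0,1]$, $M>0$ and $\beta=l+\alpha$. A real function $g\in C^l([0,1])$ belongs to $C^{l,\alpha}([0,1],M)$ if $|g^{(l)}(x)-g^{(l)}(y)|\le M|x-y|^\alpha$ for all $x,y\in[0,1]$.

For such $g$, Taylor's formula with Lagrange remainder (or the definition, if $l=0$) gives

$$\Big|g(y)-\sum_{k=0}^l\frac{g^{(k)}(x)}{k!}(y-x)^k\Big|\le\frac{M}{l!}|y-x|^\beta.\tag{II.1}$$

As in [1], we assume throughout that $f\in C^{l,\alpha}([0,1],M)$ and that, for some $\kappa>0$, $\|f^{(k)}\|_\infty\le\kappa$ for $0\le k\le l$. Setting $L=M$ if $l=0$ and $L=\kappa$ if $l\ge1$, we have

$$|f(x)-f(y)|\le L|x-y|^{\min\{\beta,1\}}.\tag{II.2}$$

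The estimator of [1] has three stages.

1. (**Stage 1:** Denoising) Fit local polynomials to $z_i=e^{2\pi\iota y_i}$ in order to estimate $h=e^{2\pi\iota f}$ on the grid, and take arguments.
2. (**Stage 2:** Unwrapping) Lift the resulting residues to real numbers, making each increment as small as possible.
3. (**Stage 3:** Quasi-interpolation) Extend the lifted values from the grid to $[0,1]$.

*Our goal.* We reprove Theorems 1 and 2 of [1], and keep their numbering. We know of no other published proof. The simplification lies in Stage 1, and is summarized below.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Smoothness of $h$ | Hölder bound on $h^{(l)}$, by Faà di Bruno's formula, telescoping products and two auxiliary lemmas | Truncation of one power series; $h$ is never differentiated |
| Local fit | Formula for the weights, and bounds on their support, maximum and absolute sum, quoted from [9] | One inequality with a one-line proof (Lemma 2) |
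| Nondegeneracy | Asymptotic eigenvalue bound, quoted from [9] | One finite difference identity (Lemma 1) |
| Noise | Variance computation and Bernstein's inequality | Hoeffding's inequality |
| Passage to angles | Projection inequality of [10] and a chord–arc comparison from [2] | The angle subtended by a disc |

*Earlier ideas used.* The estimator and the rescaling by $e^{2\pi^2\sigma^2}$ come from [1], [2]. The unwrapping argument is Itoh's [3], as adapted in [2, Lemma 2]. Analyzing local least squares through polynomial approximation and the Euclidean norm of the weights is classical [11, Section 1.3], as is the weighted inner product (see, e.g., [12]). An unweighted form of Lemma 1, with an unspecified constant, appears in [13, Lemmas 3.9 and 3.10]. Our proof of it averages a finite difference over its step, as is done for Steklov means [14, Chapter 6]. Proposition 1 uses Cauchy's method of majorants.

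*Notations.* We write $[n]=\{1,\dots,n\}$ and $\iota^2=-1$. The complex polynomials of degree at most $l$ form the space $\Pi_l$. Where a vector is expected, a function stands for its values on the grid. For real $t$, let $\langle t\rangle$ be the element of $(-1/2,1/2]$ congruent to $t$ modulo 1. The wrap-around distance is $d_w(t,t')=|\langle t-t'\rangle|$.

## III. Denoising modulo samples via orthogonal projection

The only smoothness we need from $h$ is that it is locally close to a polynomial. Call $M'>0$ *admissible* if for each $x\in[0,1]$ there is $p_x\in\Pi_l$ such that

$$|h(y)-p_x(y)|\le\frac{\sqrt2\,M'}{l!}|y-x|^\beta\qquad\text{for all }y\in[0,1].\tag{III.1}$$

In [1], $M'$ is a number for which $\operatorname{Re}h$ and $\operatorname{Im}h$ lie in $C^{l,\alpha}([0,1],M')$. Every such number is admissible by (II.1). An admissible value can also be found directly, as Appendix B shows.

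**Proposition 1.** *The number $M'=2\pi M+4\,l!\,(1+2\pi\kappa)^{l+1}$ is admissible.*

*a) Local polynomial estimator.* Fix a bandwidth $b>0$ and a kernel $K$ such that, for some $K_{\min},K_{\max},\Delta>0$,

$$K_{\min}\mathbf 1_{\{|u|\le\Delta\}}\le K(u)\le K_{\max}\mathbf 1_{\{|u|\le1\}}\qquad\text{for all }u\in\mathbb R.\tag{III.2}$$

For $j\in[n]$ and $v\in\mathbb C^n$, put

$$\|v\|_{(j)}^2=\frac1{nb}\sum_{i=1}^nK\Big(\frac{x_i-x_j}{b}\Big)|v_i|^2.$$

Define $S_jv=p(x_j)$, where $p\in\Pi_l$ minimizes $\|v-p\|_{(j)}$. On the grid points of positive weight, which include $x_j$, the fit $p$ is the orthogonal projection of $v$ onto the restrictions of polynomials in $\Pi_l$. Hence $S_j$ is a well defined linear functional, and $S_jp=p(x_j)$ for every $p\in\Pi_l$. The local polynomial estimate of [1] is $\widetilde h(x_j)=S_jz$.

*b) Projection step.* Define $\widehat h(x_j)$ and $\widehat g_j\in[0,1)$ by

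$$\widehat h(x_j)=e^{2\pi\iota\widehat g_j}=\widetilde h(x_j)/|\widetilde h(x_j)|,\tag{III.3}$$

with $\widehat h(x_j)=1$ if $\widetilde h(x_j)=0$. We work with the phase error $\xi_j=\langle\widehat g_j-f(x_j)\rangle$. Since $\widehat h(x_j)=h(x_j)e^{2\pi\iota\xi_j}$,

$$d_w(\widehat g_j,f(x_j)\bmod1)=|\xi_j|,\qquad|\widehat h(x_j)-h(x_j)|\le2\pi|\xi_j|.\tag{III.4}$$

### A. Preliminaries

Call $\lambda>0$ *admissible* if

$$\lambda|p(x_j)|^2\le\|p\|_{(j)}^2\qquad\text{for all }p\in\Pi_l,\ j\in[n].\tag{III.5}$$

**Remark 1.** Write $p(y)=\sum_{k=0}^l\theta_k((y-x_j)/b)^k/k!$. The design matrix $B_{nx_j}$ of [1] is the matrix of the quadratic form $\theta\mapsto\|p\|_{(j)}^2$. The theorems of [1] concern those $n\ge n_0$ for which its eigenvalues are at least $\lambda_0$. Since $\theta_0=p(x_j)$, the value $\lambda=\lambda_0$ is then admissible.

We need not rely on the existence of $\lambda_0$ and $n_0$, because of the next lemma, proved in Appendix C.

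**Lemma 1.** *If $\Delta b\le1/2$, then $\lambda=\dfrac{K_{\min}\Delta}{(l+1)4^{l+1}}$ is admissible.*

From now on, $M'$ and $\lambda$ are any admissible values, and $\Gamma=K_{\max}/\lambda$. The following is the only estimate on the local fit that we use.

**Lemma 2.** *For all $v\in\mathbb C^n$ and $j\in[n]$,*

$$|S_jv|^2\le\frac{\Gamma}{nb}\sum_{i:\,|x_i-x_j|\le b}|v_i|^2.$$

*Proof.* Let $p$ be the fit to $v$. An orthogonal projection does not increase the norm, so $\lambda|S_jv|^2\le\|p\|_{(j)}^2\le\|v\|_{(j)}^2$. Now use the upper bound in (III.2). ∎

### B. Analysis

Applying Lemma 2 once to the remainder in (III.1), and once to the coefficients of $S_j$, gives the bias–variance bound. The details are in Appendix A.

**Lemma 3.** *For any $b,c>0$, with probability at least $1-4n^{1-c}$,*

$$\max_{j\in[n]}|\xi_j|\le\varepsilon(b):=\sqrt\Gamma\left(\frac{M'}{l!}b^\beta+e^{2\pi^2\sigma^2}\sqrt{\frac{c\log n}{nb}}\right).$$

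The corresponding bound in [1, Lemma 3] has $\Gamma$ and $c$ in place of their square roots, and requires $nb\ge\log n$. To recover the denoising theorem of [1] with its stated constants, put

$$A(\sigma)=\sqrt{e^{4\pi^2\sigma^2}-1}+1+e^{2\pi^2\sigma^2},\qquad q_1=\frac{32M'\Gamma}{l!},\qquad q_2=64c\,\Gamma A(\sigma),$$

$$\delta(n)=q_1^{\frac1{2\beta+1}}q_2^{\frac{2\beta}{2\beta+1}}\Big[(2\beta)^{-\frac{2\beta}{2\beta+1}}+(2\beta)^{\frac1{2\beta+1}}\Big]\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+1}}.$$

For $\lambda=\lambda_0$ and the $M'$ of [1], this is exactly the quantity $\delta(n)$ of [1].

**Theorem 1.** *Let $K$ satisfy (III.2), let $c\ge2$, and suppose that*

1. $b=\big(\frac{cA(\sigma)\,l!}{\beta M'}\big)^{\frac2{2\beta+1}}\big(\frac{\log n}{n}\big)^{\frac1{2\beta+1}}$, *with $M'$ and $\lambda$ admissible;*
2. $\frac{n}{\log n}\ge\big(\frac{\beta M'}{cA(\sigma)\,l!}\big)^{1/\beta}$.

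*Then, with probability at least $1-4n^{1-c}$, every $j\in[n]$ satisfies*

$$|\widehat h(x_j)-h(x_j)|\le\frac{\delta(n)}2,\qquad d_w(\widehat g_j,f(x_j)\bmod1)\le\frac{\delta(n)}{16}.$$

The bounds stated in [1] are $\delta(n)$ and $\delta(n)/4$.

*Proof.* Condition 2 says that $nb\ge\log n$, so $nb\ge1/2$. Taking $p=1$ in (III.5) gives $\lambda\le K_{\max}(2nb+1)/(nb)\le4K_{\max}$, and hence $\sqrt\Gamma\le2\Gamma$. Also $\sqrt c\,e^{2\pi^2\sigma^2}\le2cA(\sigma)$. Therefore

$$16\,\varepsilon(b)\le q_1b^\beta+q_2\sqrt{\frac{\log n}{nb}}=\delta(n),$$

where the equality follows by substituting $b=\big(\frac{q_2}{2\beta q_1}\big)^{\frac2{2\beta+1}}\big(\frac{\log n}n\big)^{\frac1{2\beta+1}}$. Lemma 3 and (III.4) give both bounds. ∎

## IV. Error rate for recovering $f$

Stage 2 computes $\widetilde f\in\mathbb R^n$ by

$$\widetilde f_1=\widehat g_1,\qquad\widetilde f_j=\widetilde f_{j-1}+\langle\widehat g_j-\widehat g_{j-1}\rangle\quad(2\le j\le n).\tag{IV.1}$$

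This is the three-case rule of [1], with a convention for ties.

Stage 3 applies a quasi-interpolant $\mathcal Q_n$, which is a linear map from grid values to $C([0,1])$; see [14] for spline constructions. The hypothesis made on it in [1] is

$$\|\mathcal Q_ng-g\|_\infty\le C_{l,\alpha,M}\,n^{-\beta}\qquad\text{for all }g\in C^{l,\alpha}([0,1],M).\tag{IV.2}$$

Let $C_{\mathcal Q}$ be the stability constant of the scheme, that is, the least number for which $\|\mathcal Q_nv\|_\infty\le C_{\mathcal Q}\max_i|v_i|$ for all $n$ and $v$. Remark 2 shows that it is finite.

> **Algorithm 1** (the estimator of [1])
>
> 1. **Input:** samples $y_1,\dots,y_n$, order $l$, kernel $K$, bandwidth $b$.
> 2. Compute $\widehat g_1,\dots,\widehat g_n$ by (III.3).
> 3. Compute $\widetilde f$ by (IV.1).
> 4. **Output:** $\widehat f=\mathcal Q_n\widetilde f$.

*Main result for recovering $f$.* We can now prove the main theorem of [1].

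**Theorem 2.** *Assume the hypotheses of Theorem 1, the bound (IV.2), and*

$$\delta(n)+2Ln^{-\min\{\beta,1\}}<1.$$

*Then, with probability at least $1-4n^{1-c}$, there is an integer $q^*$ such that*

$$\|\widehat f+q^*-f\|_\infty\le C_{l,\alpha,M}\,n^{-\beta}+C\,\delta(n),\qquad C=C_{\mathcal Q}/16.$$

*Proof.* Work on the event of Theorem 1, where $|\xi_j|\le\delta(n)/16$ for all $j$. The numbers $F_j=f(x_j)+\xi_j$ are congruent to $\widehat g_j$ modulo 1. By (II.2),

$$|F_j-F_{j-1}|\le Ln^{-\min\{\beta,1\}}+\delta(n)/8<1/2.$$

Hence $\langle\widehat g_j-\widehat g_{j-1}\rangle=F_j-F_{j-1}$. Summing in (IV.1) gives $\widetilde f_j=f(x_j)-q^*+\xi_j$ for all $j$, with $q^*=F_1-\widehat g_1\in\mathbb Z$. By linearity,

$$\widehat f+q^*-f=\big[\mathcal Q_n(f-q^*)-(f-q^*)\big]+\mathcal Q_n\xi.$$

Since $f-q^*\in C^{l,\alpha}([0,1],M)$, the bracket is bounded by (IV.2). The last term has norm at most $C_{\mathcal Q}\,\delta(n)/16$. ∎

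With $M'$ from Proposition 1 and $\lambda$ from Lemma 1, the conditions on $n$ hold for all large $n$. Thus

$$\|\widehat f+q^*-f\|_\infty=O\big((\log n/n)^{\beta/(2\beta+1)}\big)$$

with probability at least $1-4n^{1-c}$. This is the minimax rate for regression without wrapping [11].

**Remark 2.** The constant $C$ depends only on the chosen quasi-interpolation scheme. This is how we read the term "absolute constant" in [1], where the proof of this step is omitted.

Finiteness of $C_{\mathcal Q}$ is standard for splines. It also follows from (IV.2), so it is not an additional assumption. To see this, fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $0\le\psi\le\psi(0)=1$, and put $c_l=\max\{2\|\psi^{(l)}\|_\infty,\|\psi^{(l+1)}\|_\infty\}$. If $\max_i|v_i|\le1$, then $g(x)=\sum_iv_i\psi(nx-i)$ interpolates $v$, has $\|g\|_\infty\le1$, and satisfies

$$|g^{(l)}(x)-g^{(l)}(y)|\le c_ln^l\min\{1,n|x-y|\}\le c_ln^\beta|x-y|^\alpha.$$

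Applying (IV.2) to $Mg/(c_ln^\beta)$ gives $C_{\mathcal Q}\le1+c_lC_{l,\alpha,M}/M$.

## Appendix A. Proof of Lemma 3

Put $\mu=\mathbb Ee^{2\pi\iota\eta_1}=e^{-2\pi^2\sigma^2}$, so that $\mathbb Ez_i=\mu h(x_i)$. Fix $j$ and take $p=p_{x_j}$ from (III.1). Then $S_jp=p(x_j)=h(x_j)$, so

$$\mu^{-1}\widetilde h(x_j)-h(x_j)=S_j(h-p)+\mu^{-1}S_j(z-\mathbb Ez).\tag{A.1}$$

*Bounding the bias.* The remainder $h-p$ vanishes at $x_j$. At most $2nb$ other grid points lie within distance $b$ of $x_j$, and at each of them $|h-p|\le\sqrt2M'b^\beta/l!$. Lemma 2 gives

$$|S_j(h-p)|\le2\sqrt\Gamma\,M'b^\beta/l!.$$

*Bounding the noise.* Write $S_jv=\sum_iW_iv_i$. Lemma 2 with $v_i=\overline{W_i}$ gives $\sum_i|W_i|^2\le\Gamma/(nb)$.

Hoeffding's inequality [15, Theorem 2] states that independent real random variables with $|X_i|\le a_i$ satisfy, for $t>0$,

$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ia_i^2}\Big).$$

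Apply it to the real parts and to the imaginary parts of $W_iz_i$, with $a_i=|W_i|$ and $t^2=2c\,\Gamma\log n/(nb)$. Each bound fails with probability at most $2n^{-c}$. So, with probability at least $1-4n^{1-c}$,

$$|S_j(z-\mathbb Ez)|\le\sqrt2\,t=2\sqrt{\frac{c\,\Gamma\log n}{nb}}\qquad\text{for all }j\in[n].$$

*Bounding the angle.* Write $\varepsilon=\varepsilon(b)$. Since $|\xi_j|\le1/2$ always holds, we may assume $\varepsilon<1/2$. On the event above, (A.1) shows that $\widetilde h(x_j)/(\mu h(x_j))$ lies in the disc with center 1 and radius $2\varepsilon<1$. This number is therefore nonzero, and its principal argument is $2\pi\xi_j$. Seen from the origin, the disc has half-angle $\arcsin(2\varepsilon)\le\pi\varepsilon$. Hence $|\xi_j|\le\varepsilon$. ∎

## Appendix B. Proof of Proposition 1

Fix $x\in[0,1]$ and let $P(t)=\sum_{k=1}^lf^{(k)}(x)t^k/k!$. For real $u,v$ we have $|e^{\iota u}-e^{\iota v}|\le|u-v|$. So (II.1) gives, whenever $x+t\in[0,1]$,

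$$\big|h(x+t)-h(x)e^{2\pi\iota P(t)}\big|\le\frac{2\pi M}{l!}|t|^\beta.\tag{B.1}$$

Put $\rho=1+2\pi\kappa$ and $s=\rho t$. As a polynomial in $s$, the exponent $2\pi\iota P$ has coefficients whose moduli sum to at most $2\pi\kappa\sum_{k\ge1}\rho^{-k}=1$. The sum of the moduli of the coefficients is a submultiplicative norm. The exponential series therefore gives

$$e^{2\pi\iota P(t)}=\sum_{k\ge0}a_ks^k\qquad\text{with}\qquad\sum_{k\ge0}|a_k|\le e.$$

Let $R=e^{2\pi\iota P(t)}-\sum_{k\le l}a_ks^k$. If $|s|\le1$, bounding the tail gives $|R|\le e|s|^{l+1}$. If $|s|>1$, then $|R|\le1+e|s|^l$, because $P(t)$ is real. Since $l\le\beta\le l+1$, in both cases $|R|\le4|s|^\beta\le4\rho^{l+1}|t|^\beta$.

Together with (B.1), this shows that $p_x(x+t)=h(x)\sum_{k\le l}a_k(\rho t)^k$ satisfies

$$|h(x+t)-p_x(x+t)|\le\Big(\frac{2\pi M}{l!}+4\rho^{l+1}\Big)|t|^\beta=\frac{M'}{l!}|t|^\beta.$$

This implies (III.1). ∎

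## Appendix C. Proof of Lemma 1

Fix $j\in[n]$ and $p\in\Pi_l$. Put $m=\lfloor n\Delta b/(l+1)\rfloor$ and $N=(l+1)m$, so that $N\le n\Delta b\le n/2$. On one side of $x_j$ there are at least $\lfloor n/2\rfloor\ge N$ further grid points. So, for one choice of sign, the points $x_j\pm t/n$ with $t=0,\dots,N$ belong to the grid and have kernel weight at least $K_{\min}$.

Let $r(t)=p(x_j\pm t/n)$. Its finite differences of order $l+1$ vanish, whatever the step, so

$$r(0)=\sum_{k=1}^{l+1}(-1)^{k-1}\binom{l+1}{k}r(ks),\qquad s=0,1,\dots,m.$$

View this as an identity between vectors indexed by $s$. For each $k$, the numbers $ks$ are distinct elements of $\{0,\dots,N\}$. The triangle inequality for the Euclidean norm gives

$$(m+1)|r(0)|^2\le4^{l+1}\sum_{t=0}^N|r(t)|^2\le\frac{4^{l+1}nb}{K_{\min}}\|p\|_{(j)}^2.$$

Since $r(0)=p(x_j)$ and $m+1\ge n\Delta b/(l+1)$, (III.5) follows with the stated $\lambda$. ∎
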